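# Momentum Ensures Convergence of signSGD without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** signSGD with momentum is known to converge at the rate $\mathcal O(T^{-1/4})$ when the objective has a Lipschitz gradient. The standard proof shows that the momentum tracks the current gradient. That argument fails for nonsmooth objectives and gains nothing from extra smoothness. This paper replaces it by an entropy argument, which needs only a random initial momentum that may be exponentially small. We prove that the rate $\mathcal O(T^{-1/4})$ holds for nonsmooth weakly convex objectives, under a noise condition that a coin flip always enforces. For smooth objectives, the Lipschitz constant of the gradient disappears from the leading term. With a Lipschitz Hessian, the moving average of the iterates attains $\mathcal O(T^{-2/7})$, a rate that previously required extrapolated momentum. For merely Lipschitz objectives, perturbed queries give Goldstein stationarity at the rate $\mathcal O(T^{-1/3})$.

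## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}f(x;\xi),\tag{1}$$

given a stochastic gradient or subgradient $g(x;\xi)$ with mean $v(x)$. signSGD (Bernstein et al., 2018) moves against the sign of $g(x;\xi)$, and it can fail to converge at a fixed batch size (Karimireddy et al., 2019). Sun et al. (2023) showed that momentum repairs this failure. Their method, signSGD-SIM, is Algorithm 1 with Option I and $m^0=0$.

**Algorithm 1** signSGD with simple momentum (signSGD-SIM)

> **Require:** $\gamma>0$, $0<\theta<1$, $\eta>0$, $x^1\in\mathbb R^d$. Put $\alpha=1-\theta$.
>
> **Initialization:** draw $m^0$ uniformly from $[-\eta,\eta]^d$.
>
> **for** $t=1,2,\dots,T$
>
> **step 1:** form $g^t$ from fresh samples.
> - *Option I:* $g^t=g(x^t;\xi^t)$.
> - *Option II:* draw $\xi^t,\tilde\xi^t$. For each $i$, an independent fair coin sets $g_i^t$ to $g_i(x^t;\xi^t)$ or to $g_i(x^t;\tilde\xi^t)$.
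>
> **step 2:** $m^t=\theta m^{t-1}+\alpha g^t$.
>
> **step 3:** $x^{t+1}=x^t-\gamma\,\mathrm{Sign}(m^t)$.
>
> **end for**

All our rates in $T$ hold for both options. Option II serves only to improve the dependence on $d$.

Suppose that $\nabla f$ is $L$-Lipschitz, the variance is at most $\sigma^2$, and $f(x^1)-\inf f\le\Delta$. The main theorem of Sun et al. (2023) comes from the inequality

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1\le\frac{\Delta}{\gamma T}+\frac{2Ld\gamma}{\alpha}+2\sigma\sqrt{d\alpha}+\frac{Ld\gamma}2+\frac{2\sqrt d\,\|\nabla f(x^1)\|}{\alpha T}.\tag{2}$$

They obtain the rate $\mathcal O(dT^{-1/4})$, which Jiang et al. (2025) improve to $\mathcal O(\sqrt d\,T^{-1/4})$.

We call $Ld\gamma/\alpha$ the *tracking term*. It measures how far the gradient can move during the memory of the momentum. It is infinite for nonsmooth $f$, and it limits (2) to the rate $T^{-1/4}$ however smooth $f$ is. We give an analysis in which this term does not occur.

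### 1.1. Additional related works

**Smooth objectives.** The tracking argument goes back to Cutkosky & Mehta (2020). For sign methods it has been extended to heavy-tailed noise and relaxed smoothness (Kornilov et al., 2025; Yu et al., 2026a). Tao et al. (2026) prove a matching $T^{-1/4}$ lower bound for the iterates of signSGD with momentum under $\ell_\infty$-smoothness.

With a Lipschitz Hessian, the rate $T^{-2/7}$ is known when gradients are queried at extrapolated points (Cutkosky & Mehta, 2020; Sun et al., 2023, Theorem 2; Kovalev, 2025; Khirirat et al., 2025). We know of no rate faster than $T^{-1/4}$ for simple sign momentum under that assumption.

**Nonsmooth objectives.** The stochastic subgradient method has rate $T^{-1/4}$ on weakly convex functions (Davis & Drusvyatskiy, 2019). For sign momentum, Xiao et al. (2023) obtain asymptotic results. Parshakova et al. (2026) show that, with exact subgradients and a fixed momentum parameter, it can fail on convex Lipschitz functions. The finite-time guarantees we know of change the sign step, by error feedback (Karimireddy et al., 2019) or by an unbiased random sign (Yu et al., 2026b).

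**Ideas used here.** Our proofs draw on the following earlier ideas.

- Bounding an average of nearby gradients, and then passing to the averaged point, is the strategy of the online-to-nonconvex conversion (Cutkosky et al., 2023; Zhang & Cutkosky, 2024). Ji & Yuan (2026) adapt it to weakly convex functions.
- Energies that combine $f(x)$ with $\|m\|_1$ appear in Xiao et al. (2023) and Chen et al. (2024).
- Bounding a selection bias by mutual information is due to Russo & Zou (2016) and Xu & Raginsky (2017). Option II borrows the two-sample selector of Steinke & Zakynthinou (2020).
- Our entropy balance is modeled on the classical resolution of Maxwell's demon (Bennett, 1982). To our knowledge, its use for sign momentum is new.

### 1.2. Why is tracking unnecessary?

Write $s^t=\mathrm{Sign}(m^t)$. Step 2 gives
$$\|m^t\|_1\le\theta\|m^{t-1}\|_1+\alpha\langle g^t,s^t\rangle.$$
If $s^t$ did not react to the newest sample, the decrease of $f$ would pay for the inner products, and the momentum would be small on average.

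The danger is feedback. The objective might keep pushing coordinates of $m^t$ toward zero, where every sample flips a sign. An adversary that observes $m^t$ can do this, which is why regret bounds from online learning do not cover Algorithm 1.

The objective, however, observes only $x^t$, a lattice point that holds at most $d\log T$ nats. Step 3 preserves volume in $(x,m)$, and for a fixed sample step 2 multiplies volume by exactly $\theta^d$. Hence the state can absorb only about $d\alpha$ nats per step about the newest sample, whatever the objective is. Lemmas 1 and 2 make this precise.

### 1.3. Contributions

- We prove the rate $\mathcal O(T^{-1/4})$ for weakly convex objectives with no Lipschitz gradient (Theorem 1). For smooth objectives, the same theorem replaces $L$ in the leading term by the weak convexity modulus $\mu\le L$.
- We show that simple momentum, with an averaged output, attains $\mathcal O(T^{-2/7})$ under a Lipschitz Hessian (Theorem 2).
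- We obtain Goldstein stationarity at the rate $\mathcal O(T^{-1/3})$ for arbitrary Lipschitz objectives (Theorem 3).

| Reference | Objective | Momentum | Rate |
|---|---|---|---|
| Sun et al. (2023), Theorem 1 | Lipschitz gradient | simple | $dT^{-1/4}$ |
| Jiang et al. (2025) | Lipschitz gradient | simple | $\sqrt d\,T^{-1/4}$ |
| Sun et al. (2023), Theorem 2 | Lipschitz gradient and Hessian | extrapolated | $d^{3/2}T^{-2/7}$ |
| **Theorem 1** | weakly convex | simple | $\sqrt d\,T^{-1/4}$ |
| **Theorem 2** | Lipschitz gradient and Hessian | simple | $\sqrt d\,T^{-2/7}$ |
| **Theorem 3** | Lipschitz | simple, perturbed queries | $(d/(rT))^{1/3}$ |

*Table 1.* Leading terms for $\ell_1$-stationarity. Our rows use Option II. Theorems 1 and 3 use the nonsmooth stationarity measures defined below, and $r$ is the Goldstein radius.

**Notation.** The Euclidean norm is $\|\cdot\|$, and logarithms are natural. We write $H$, $h$ and $I$ for Shannon entropy, differential entropy and mutual information. Lower-order terms written as $\mathcal O(\cdot)$ may depend on all problem constants, including $d$.

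## 2. signSGD with Simple Momentum

### 2.1. Assumptions

Throughout, $g$ is measurable, the samples are i.i.d. and independent of $m^0$, and $f(x^1)-\inf f\le\Delta$. All problem constants are taken positive.

**Assumption 1 (weak convexity).** *The function $f+\frac\mu2\|\cdot\|^2$ is convex and $v(x)\in\partial f(x)$. That is,*
$$f(y)\ge f(x)+\langle v(x),y-x\rangle-\tfrac\mu2\|y-x\|^2\qquad\text{for all }x,y.\tag{3}$$

We combine this with either one of the next two assumptions.

**Assumption 2 (smooth case).** *The mean $v=\nabla f$ is $L$-Lipschitz, and $\mathbb E\|g(x;\xi)-v(x)\|^2\le\sigma^2$ for all $x$.*

These are the hypotheses of Sun et al. (2023, Theorem 1). They imply Assumption 1 with some $\mu\le L$.

**Assumption 3 (nonsmooth case).** *For all $x$ and $i$,*
$$\mathbb E\|g(x;\xi)\|^2\le R^2\qquad\text{and}\qquad\mathbb P\big(g_i(x;\xi)\,v_i(x)\le0\big)\ge q.$$

The second-moment bound is standard in nonsmooth optimization. The other condition asks that each coordinate be zero or have the wrong sign with probability at least $q$.

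That condition can always be enforced. Flip a fair coin, and return $2g(x;\xi)$ on heads and $0$ on tails. The new oracle has the same mean, second moment at most $2R^2$, and $q=1/2$.

### 2.2. Convergence without a Lipschitz gradient

Subgradients at the iterates need not become small, as $f(x)=|x|$ shows. We therefore use the slope at scale $r$,
$$\mathcal S_r(x):=\frac1r\Big(f(x)-\min_{\|y-x\|_\infty\le r}f(y)\Big).$$
By Lemma 4, $\mathcal S_r(x)\le\epsilon$ implies that some point within $\ell_\infty$-distance $r/2$ of $x$ has a subgradient of $\ell_1$-norm at most $2\epsilon$. This is near-stationarity in the sense of Davis & Drusvyatskiy (2019). In the smooth case,
$$\|\nabla f(x)\|_1\le\mathcal S_r(x)+Ldr/2.\tag{4}$$

The choice of option enters through one number:
$$b=\begin{cases}d&\text{for Option I in general},\\1&\text{for Option I when }g(x;\xi)\text{ has independent coordinates for each }x,\\2&\text{for Option II}.\end{cases}$$

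Let $B$ satisfy $\mathbb E\|g^t\|_1\le dB$ for $t\le T$. We may take $B=\sigma+\|\nabla f(x^1)\|+L\gamma T$ under Assumption 2, and $B=R$ under a second-moment bound $R^2$. We call the parameters **admissible** if
$$\alpha\le\tfrac12\qquad\text{and}\qquad\alpha T\ge2\log\big(eT(1+B/\eta)\big).\tag{5}$$

Every schedule below is admissible for large $T$, with $\eta$ fixed or as small as $\exp(-T^{1/4})$. The iterates then coincide with those of the run started from $m^0=0$, unless a momentum coordinate of that run enters $[-\eta,\eta]$ at some time $t\ge1$.

**Theorem 1.** *Let Assumption 1 hold, together with Assumption 2 or Assumption 3. Put $(\kappa,\nu)=(L,\sigma)$ in the first case and $(\kappa,\nu)=(\mu,R/\sqrt q)$ in the second. For admissible parameters and $r=\gamma/\alpha$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal S_r(x^t)\le\frac{7\Delta}{\gamma T}+\frac{2\mu d\gamma}{\alpha}+17\nu\sqrt{bd\alpha}+4\kappa d\gamma+\frac{5d\eta}{\alpha T}.\tag{6}$$
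*In particular, if $\alpha=\frac1\nu\sqrt{\frac{\mu\Delta}{bT}}$, $\gamma=\sqrt{\frac{\alpha\Delta}{\mu dT}}$ and $\eta\le1$ are admissible, then $r=\Theta(T^{-1/4})$ and*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal S_r(x^t)\le26\sqrt d\left(\frac{b\,\mu\Delta\nu^2}{T}\right)^{1/4}+\mathcal O(T^{-1/2}).$$

**Nonsmooth objectives.** Take any weakly convex $f$ and any subgradient oracle with second moment at most $R^2$. The coin flip and Option II give $\nu=2R$ and $b=2$, so the leading term is at most
$$44\sqrt d\,(\mu\Delta R^2/T)^{1/4}.$$
This has the same dependence on $d$ and $T$ as the best known bound for smooth objectives. It is consistent with Parshakova et al. (2026), because here $\theta\to1$ and the oracle is noisy.

**Smooth objectives.** When $b\le2$, combining (6) with (4) recovers (2), up to absolute constants and the form of the start-up term. Inequality (6) says more, because only negative curvature is charged at the rate $\gamma/\alpha$. The constant $L$ appears only in $4Ld\gamma=\mathcal O(T^{-3/4})$.

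**Tuning.** The schedule $\alpha=T^{-1/2}$, $\gamma\propto T^{-3/4}$ of Sun et al. (2023) gives $\mathcal O(T^{-1/4})$ in (6) without knowledge of any constant. Option I with arbitrarily correlated coordinates costs an extra factor $d^{1/4}$ in the tuned bound.

### 2.3. Smoothness accelerates simple momentum

**Assumption 4.** *The Hessian satisfies $\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le\rho\|x-y\|$ for all $x,y$.*

Under this assumption, Sun et al. (2023) reach $T^{-2/7}$ by querying gradients at $x^t+\frac\theta{1-\theta}(x^t-x^{t-1})$. We leave the iteration unchanged and report the moving average
$$\bar x^0=x^1,\qquad\bar x^t=\theta\bar x^{t-1}+\alpha x^t.$$
This average is never fed back into the algorithm.

**Theorem 2.** *Let Assumptions 2 and 4 hold. For admissible parameters, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x^t)\|_1\le\frac{\Delta}{\gamma T}+\frac{\rho d^{3/2}\gamma^2}{2\alpha^2}+3\sigma\sqrt{bd\alpha}+\frac{Ld\gamma}2+\frac{d\eta+\|\nabla f(x^1)\|_1}{\alpha T}.\tag{7}$$
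*Put $\varepsilon=(b\sigma^2\Delta\sqrt\rho/T)^{2/7}$. If $\alpha=\frac{\varepsilon^2}{b\sigma^2}$, $\gamma=\alpha\sqrt{\frac{\varepsilon}{\rho d}}$ and $\eta\le1$ are admissible, the right side is at most*
$$5\sqrt d\left(\frac{b\sigma^2\Delta\sqrt\rho}{T}\right)^{2/7}+\mathcal O(T^{-3/7}).$$

For signSGD-SIM under a Lipschitz Hessian, this lowers the known sample complexity from $\mathcal O(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-7/2})$. The noise needs only bounded variance.

## 3. signSGD with Momentum on Lipschitz Objectives

The iterates of Algorithm 1 stay on a lattice. A general Lipschitz function can be altered near the lattice so that its gradients there are uninformative. We therefore perturb the queries, as in randomized smoothing (Duchi et al., 2012), and run Algorithm 1 with the oracle
$$\hat g(x;(\xi,u))=g(x+u;\xi),\qquad u\sim\mathrm{Unif}[-r,r]^d\text{ independent of }\xi.\tag{8}$$

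Let $\mathcal G_r(x)$ be the infimum of $\|w\|_1$ over convex combinations $w$ of gradients of $f$ at points within $\ell_\infty$-distance $r$ of $x$. This is the Goldstein measure of stationarity.

**Theorem 3.** *Let $f$ be $R$-Lipschitz, let $v(x)=\nabla f(x)$ wherever $f$ is differentiable, and let $\mathbb E\|g(x;\xi)\|^2\le R^2$ for all $x$. Fix $r>0$ and put $\Delta_r=\Delta+Rr\sqrt d$. Run Algorithm 1 with the oracle (8) and admissible parameters satisfying $\gamma=\alpha r$ and $\eta\le R/\sqrt d$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G_{2r}(x^t)\le\frac{6\Delta_r}{\alpha rT}+7R\sqrt{bd\alpha}+2Rd^{3/2}\alpha.\tag{9}$$
*For $\alpha=\big(\Delta_r/(rRT\sqrt{bd})\big)^{2/3}$, the right side is*
$$13\left(\frac{bdR^2\Delta_r}{rT}\right)^{1/3}+\mathcal O(T^{-2/3}).$$

The sample complexity is $\mathcal O(r^{-1}\epsilon^{-3})$, the dependence that Cutkosky et al. (2023) prove optimal in the Euclidean setting. Applying (2) to the smoothed function gives only $\mathcal O(r^{-1}\epsilon^{-4})$.

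## 4. Concluding Remarks

The convergence of signSGD-SIM does not depend on the momentum staying close to the current gradient. Once that requirement is removed, the rate $T^{-1/4}$ extends to nonsmooth weakly convex objectives, and the rate $T^{-2/7}$ needs no extrapolation.

The entropy argument requires the law of $g^t$ to depend on the past only through $x^t$. It therefore covers i.i.d. sampling but not arbitrary martingale noise. Three questions remain open:

- Can the initial momentum be exactly zero?
- Can the sign condition in Assumption 3 be dropped without the coin flip?
- Is the factor $b=d$ necessary for Option I?

# Supplementary Materials

## A. Technical Lemmas

Put $s^t=\mathrm{Sign}(m^t)$ for $t\ge0$. For $t\ge1$, put $v^t=v(x^t)$ and $\zeta^t=g^t-v^t$. Let $\omega^t$ denote all randomness drawn in step 1 at time $t$. It is independent of the past, and $g^t$ is a function of $(x^t,\omega^t)$. Each $x^t$ takes finitely many values, so all expectations below are finite.

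Under both options, $g^t_i$ has the law of $g_i(x^t;\xi)$ given the past. Hence the mean, moment and sign conditions of Assumptions 2 and 3 carry over to $g^t$. In particular, the $\zeta^t$ are martingale differences with $\mathbb E\|\zeta^t\|^2\le\nu^2$. For deterministic weights $w_t$ this gives
$$\mathbb E\Big\|\sum_tw_t\zeta^t\Big\|_1\le\nu\Big(d\sum_tw_t^2\Big)^{1/2}.\tag{10}$$
We also use step 2 in the form
$$g^t=m^t+\frac\theta\alpha(m^t-m^{t-1}).\tag{11}$$

**Lemma 1.** *Let $I_t=I(\omega^t;m^t\mid x^t)$. For any oracle with $\mathbb E\|g^t\|_1\le dB$ for $t\le T$,*
$$\sum_{t=1}^TI_t\le dT\log\frac1\theta+d\log\big(eT(1+B/\eta)\big).$$
*For admissible parameters, the right side is at most $2d\alpha T$.*

**Lemma 2.** *Under Assumption 2,*
$$\mathbb E\langle g^t,s^t\rangle\le\mathbb E\langle v^t,s^t\rangle+\sigma\sqrt{2bI_t}.$$
*Under Assumption 3,*
$$\mathbb E\langle g^t,s^t\rangle\le\mathbb E\langle v^t,s^{t-1}\rangle+\frac R{\sqrt q}\sqrt{2bI_t}.$$

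**Lemma 3.** *Let Assumption 2 hold, or let Assumptions 1 and 3 hold, with $(\kappa,\nu)$ as in Theorem 1. For admissible parameters,*
$$\mathcal M:=\frac1T\,\mathbb E\Big[\sum_{t=1}^T\|m^t\|_1+\frac\theta\alpha\|m^T\|_1\Big]\le\frac\Delta{\gamma T}+\frac{\kappa d\gamma}2+2\nu\sqrt{bd\alpha}+\frac{d\eta}{2\alpha T}.$$

**Lemma 4.** *Let Assumption 1 hold, and let $\mathcal S_r(x)\le\epsilon$ with $\epsilon>0$. Then there are $y$ and $w\in\partial f(y)$ with $\|y-x\|_\infty\le r/2$ and $\|w\|_1\le2\epsilon$. Under Assumption 2, inequality (4) holds.*

In the proofs of the theorems we set $n=\lceil1/\alpha\rceil$. Admissibility gives $\alpha T\ge2$, so
$$\alpha n\ge1,\qquad n-1\le1/\alpha\le T/2.$$
Note also that $\mathbb E\|m^0\|_1=d\eta/2$.

## B. Proof of Theorem 1

**One window.** Fix $J=\{j,\dots,k\}\subseteq\{1,\dots,T\}$ with $|J|\le n$. Any two iterates indexed by $J$ are within $\ell_\infty$-distance $\gamma(n-1)\le r$.

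Let $y$ minimize $f$ over the union of the cubes of radius $r$ centered at $x^t$, $t\in J$. Then $\|x^t-y\|_\infty\le2r$ for all $t\in J$. By (3),
$$r\,\mathcal S_r(x^t)\le f(x^t)-f(y)\le\langle g^t,x^t-y\rangle+\langle\zeta^t,y-x^t\rangle+2\mu dr^2.\tag{12}$$

Since $\mathbb E\langle\zeta^t,x^j-x^t\rangle=0$ for $t\ge j$, inequality (10) gives
$$\mathbb E\sum_{t\in J}\langle\zeta^t,y-x^t\rangle=\mathbb E\Big\langle\sum_{t\in J}\zeta^t,\;y-x^j\Big\rangle\le2r\nu\sqrt{dn}.$$

Next, $\langle m^t,x^t-x^{t+1}\rangle=\gamma\|m^t\|_1$. Summation by parts therefore yields
$$\sum_{t\in J}\langle m^t-m^{t-1},x^t-y\rangle=\langle m^k,x^k-y\rangle-\langle m^{j-1},x^j-y\rangle+\gamma\sum_{t=j}^{k-1}\|m^t\|_1.$$
With (11) and $\theta\gamma/\alpha\le r$, this gives
$$\sum_{t\in J}\langle g^t,x^t-y\rangle\le3r\sum_{t\in J}\|m^t\|_1+\frac{2r\theta}\alpha\big(\|m^{j-1}\|_1+\|m^k\|_1\big).$$

Sum (12) over $J$, take expectations and divide by $r$:
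$$\sum_{t\in J}\mathbb E\,\mathcal S_r(x^t)\le3\sum_{t\in J}\mathbb E\|m^t\|_1+\frac{2\theta}\alpha\mathbb E\big(\|m^{j-1}\|_1+\|m^k\|_1\big)+2\nu\sqrt{dn}+2\mu dr|J|.\tag{13}$$

**All windows.** Apply (13) to $J=\{a+1,\dots,a+n\}\cap\{1,\dots,T\}$ for $a=1-n,\dots,T-1$. There are $T+n-1\le3T/2$ such windows, and each time $t$ lies in exactly $n$ of them.

The index $j-1$ equals $0$ for $n$ windows, and $k$ equals $T$ for $n$ windows. Each of these two indices takes every value in $\{1,\dots,T-1\}$ once.

Add the inequalities and divide by $nT$. Using $\alpha n\ge1$, we obtain
$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\,\mathcal S_r(x^t)&\le\frac7T\sum_{t=1}^T\mathbb E\|m^t\|_1+\frac{2\theta}{\alpha T}\mathbb E\big(\|m^0\|_1+\|m^T\|_1\big)+3\nu\sqrt{d\alpha}+2\mu dr\\&\le7\mathcal M+\frac{d\eta}{\alpha T}+3\nu\sqrt{d\alpha}+2\mu dr.\end{aligned}$$
Lemma 3 and $b\ge1$ now give (6).

For the stated parameters,
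$$\frac\Delta{\gamma T}=\frac{\mu d\gamma}\alpha=\nu\sqrt{bd\alpha}=\sqrt d\Big(\frac{b\mu\Delta\nu^2}T\Big)^{1/4}.$$
The last two terms of (6) are $\mathcal O(T^{-3/4})$ and $\mathcal O(T^{-1/2})$. ∎

## C. Proof of Theorem 2

Fix the trajectory and a time $t$. Let $K$ be an auxiliary random variable with $\mathbb P(K=k)=\alpha\theta^k$ for $k\ge0$, and put $X=x^{\max\{t-K,1\}}$. Then $\mathbb E_KX=\bar x^t$, and
$$w^t:=\mathbb E_K\nabla f(X)=\theta^tv^1+\alpha\sum_{j=1}^t\theta^{t-j}v^j.$$

Let $(K',X')$ be an independent copy of $(K,X)$. Since $\|X-X'\|\le\gamma\sqrt d\,|K-K'|$,
$$\mathbb E_K\|X-\bar x^t\|^2=\tfrac12\mathbb E_{K,K'}\|X-X'\|^2\le d\gamma^2\,\mathrm{Var}(K)\le\frac{d\gamma^2}{\alpha^2}.$$

Expand $\nabla f(X)$ around $\bar x^t$. The linear term has mean zero. By Assumption 4, the remainder has norm at most $\frac\rho2\|X-\bar x^t\|^2$. Thus
$$\|\nabla f(\bar x^t)-w^t\|_1\le\frac{\rho d^{3/2}\gamma^2}{2\alpha^2}.$$

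Unrolling step 2 gives
$$m^t-w^t=\theta^t(m^0-v^1)+\alpha\sum_{j=1}^t\theta^{t-j}\zeta^j.$$
By (10) and $\alpha^2/(1-\theta^2)\le\alpha$,
$$\mathbb E\|m^t-w^t\|_1\le\theta^t\big(d\eta/2+\|v^1\|_1\big)+\sigma\sqrt{d\alpha}.$$

Average over $t$, use $\sum_t\theta^t\le1/\alpha$, and apply Lemma 3. This proves (7).

For the stated parameters,
$$\frac\Delta{\gamma T}=\frac{\rho d^{3/2}\gamma^2}{\alpha^2}=\sigma\sqrt{bd\alpha}=\sqrt d\,\varepsilon.$$
The last two terms of (7) are $\mathcal O(T^{-5/7})$ and $\mathcal O(T^{-3/7})$. ∎

## D. Proof of Theorem 3

Let $F(x)=\mathbb Ef(x+u)$. By Rademacher's theorem and dominated convergence, $\nabla F(x)=\mathbb E\nabla f(x+u)$. Hence the oracle (8) is unbiased for $\nabla F$, with second moment at most $R^2$.

The total variation distance between the laws of $x+u$ and $y+u$ is at most $\|x-y\|_1/(2r)$. Since $\|\nabla f\|\le R$, the gradient $\nabla F$ is $(R\sqrt d/r)$-Lipschitz. Also $F(x^1)-\inf F\le\Delta_r$. The smooth case of Lemma 3, applied to $F$, gives
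$$\mathcal M\le\frac{\Delta_r}{\alpha rT}+\frac{Rd^{3/2}\alpha}2+2R\sqrt{bd\alpha}+\frac{d\eta}{2\alpha T}.\tag{14}$$

Let $t\le T-n+1$. The vector $\frac1n\sum_{j=t}^{t+n-1}\nabla F(x^j)$ lies in the closed convex hull of the gradients of $f$ at points within $\ell_\infty$-distance $\gamma(n-1)+r\le2r$ of $x^t$. By (10), (11) and $\alpha n\ge1$,
$$\mathbb E\,\mathcal G_{2r}(x^t)\le\frac1n\sum_{j=t}^{t+n-1}\mathbb E\|m^j\|_1+\mathbb E\|m^{t+n-1}\|_1+\mathbb E\|m^{t-1}\|_1+R\sqrt{d\alpha}.$$

For the other $n-1\le1/\alpha$ times, use $\mathcal G_{2r}\le R\sqrt d$. Summing gives
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G_{2r}(x^t)\le3\mathcal M+\frac{d\eta}{2T}+R\sqrt{d\alpha}+\frac{R\sqrt d}{\alpha T}.$$

Insert (14) and use $d\eta\le R\sqrt d\le\Delta_r/r$ to obtain (9). For the stated $\alpha$,
$$\frac{\Delta_r}{\alpha rT}=R\sqrt{bd\alpha}=\Big(\frac{bdR^2\Delta_r}{rT}\Big)^{1/3},$$
and the last term of (9) is $\mathcal O(T^{-2/3})$. ∎

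## E. Proofs of Technical Lemmas

### E.1. Proof of Lemma 1

**Densities.** Equip $(x^1+\gamma\mathbb Z^d)\times\mathbb R^d$ with the product of counting measure and Lebesgue measure. The pair $(x^1,m^0)$ has a bounded density $p_1$.

Suppose that $(x^t,m^{t-1})$ has a bounded density $p_t$. Write $g^t=G(x^t,\omega^t)$. Since $\omega^t$ is independent of $(x^t,m^{t-1})$, the pair $(x^t,m^t)$ has the bounded density
$$\tilde p_t(x,m)=\theta^{-d}\,\mathbb E_\omega\,p_t\Big(x,\frac{m-\alpha G(x,\omega)}\theta\Big).$$
By step 3, the pair $(x^{t+1},m^t)$ then has the bounded density
$$p_{t+1}(x,m)=\tilde p_t\big(x+\gamma\,\mathrm{Sign}(m),m\big).\tag{15}$$

All these densities are bounded, are supported on finitely many $x$, and have a finite first moment in $m$. Therefore the entropies
$$\mathcal H(p)=-\sum_x\int p\log p\,dm$$
converge absolutely, and the conditional entropies below are finite.

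**Entropy balance.** For each fixed $m$, (15) is a shift of the lattice. Hence $\mathcal H(p_{t+1})=\mathcal H(\tilde p_t)$.

Given $(x^t,\omega^t)$, the vector $m^t$ is a translate of $\theta m^{t-1}$, and the conditional law of $m^{t-1}$ depends only on $x^t$. Thus
$$I_t=h(m^t\mid x^t)-h(m^t\mid x^t,\omega^t)=h(m^t\mid x^t)-h(m^{t-1}\mid x^t)+d\log\tfrac1\theta.$$
Adding and subtracting $H(x^t)$ gives $I_t=\mathcal H(\tilde p_t)-\mathcal H(p_t)+d\log\frac1\theta$. The sum telescopes:
$$\sum_{t=1}^TI_t=dT\log\tfrac1\theta+\mathcal H(\tilde p_T)-d\log(2\eta).\tag{16}$$

**Final entropy.** Each $m^t$ has a density, so almost surely all signs are $\pm1$. Each coordinate of $x^T$ then takes at most $T$ values, and $H(x^T)\le d\log T$.

The vector $m^T$ is a convex combination of $m^0,g^1,\dots,g^T$, so $\mathbb E\|m^T\|_1\le d(\eta+B)$. The product Laplace law maximizes entropy under this constraint. Hence $h(m^T)\le d\log(2e(\eta+B))$, and
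$$\mathcal H(\tilde p_T)\le H(x^T)+h(m^T)\le d\log\big(2eT(\eta+B)\big).$$
Substituting into (16) proves the first claim.

For $\alpha\le1/2$ we have $\log\frac1\theta\le(2\log2)\alpha\le\frac32\alpha$. Together with (5), this proves the second claim. ∎

### E.2. Proof of Lemma 2

We use two standard facts, and also their conditional versions.

**(a)** If $S\in[-1,1]$ is a function of $m$, then $\mathrm{Var}(\mathbb E[S\mid Y])\le2I(Y;m)$. Indeed, Pinsker's inequality gives
$$|\mathbb E[S\mid Y]-\mathbb ES|^2\le4\,\mathrm{TV}(P_{m\mid Y},P_m)^2\le2\,\mathrm{KL}(P_{m\mid Y}\,\|\,P_m),$$
and we average over $Y$.

**(b)** If $Y_1,\dots,Y_d$ are independent, then $\sum_iI(Y_i;m)\le I(Y_1,\dots,Y_d;m)$. This follows from the chain rule, because $I(Y_i;m\mid Y_{<i})=I(Y_i;m,Y_{<i})\ge I(Y_i;m)$.

Condition throughout on an event $\{x^t=x\}$ of positive probability. Write $g,v,m,\omega$ for $g^t,v^t,m^t,\omega^t$, and put $I_x=I(\omega;m\mid x^t=x)$. Define the nondecreasing functions
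$$\psi_i(z)=\mathbb E\big[\mathrm{Sign}(\theta m_i^{t-1}+\alpha z)\mid x^t=x\big],\qquad z\in\mathbb R.$$
Under this conditioning $\omega$ is independent of $m^{t-1}$, so
$$\mathbb E[s_i^t\mid\omega]=\psi_i(g_i),\qquad\mathbb E\,s_i^{t-1}=\psi_i(0).\tag{17}$$

**Sensitivity of the signs.** Let $V_i=\mathrm{Var}\,\psi_i(g_i)$. We claim that
$$\sum_iV_i\le2bI_x.\tag{18}$$

*Option I in general.* Fact (a) with $Y=\omega$ gives $V_i\le2I_x$ for each $i$. This is (18) with $b=d$.

*Option I with independent coordinates.* Fact (a) with $Y=g_i$ gives $V_i\le2I(g_i;m)$. By (b) and data processing, $\sum_iV_i\le2I(g;m)\le2I_x$.

*Option II.* Here $\omega=(\xi,\tilde\xi,c)$, where $c_1,\dots,c_d$ are the coins. Given $(\xi,\tilde\xi)$, the variable $\mathbb E[s_i^t\mid\xi,\tilde\xi,c_i]$ equals $\psi_i(g_i(x;\xi))$ or $\psi_i(g_i(x;\tilde\xi))$, each with probability $1/2$. Its conditional variance is one quarter of the squared difference of these two values. The two values are i.i.d. with variance $V_i$, so this conditional variance has mean $V_i/2$. By (a), (b) and the chain rule,
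$$\frac12\sum_iV_i\le2\sum_iI(c_i;m\mid\xi,\tilde\xi)\le2I(c;m\mid\xi,\tilde\xi)\le2I_x.$$
This is (18) with $b=2$.

**Smooth case.** Put $\sigma_i^2=\mathrm{Var}(g_i)$. By (17), Cauchy–Schwarz and (18),
$$\mathbb E\langle g-v,s^t\rangle=\sum_i\mathrm{Cov}\big(g_i,\psi_i(g_i)\big)\le\sum_i\sigma_i\sqrt{V_i}\le\sigma\sqrt{2bI_x}.$$

**Nonsmooth case.** By (17),
$$\mathbb E\big[g_is_i^t-v_is_i^{t-1}\big]=\mathrm{Cov}\big(g_i,\psi_i(g_i)\big)+v_i\big(\mathbb E\psi_i(g_i)-\psi_i(0)\big).$$
Let $A=\{g_iv_i\le0\}$ and $\pi=\mathbb P(A)\ge q$. Since $\psi_i$ is nondecreasing, $v_i\psi_i(g_i)\le v_i\psi_i(0)$ on $A$. Hence
$$\begin{aligned}v_i\big(\mathbb E\psi_i(g_i)-\psi_i(0)\big)&\le v_i\big(\mathbb E\psi_i(g_i)-\mathbb E[\psi_i(g_i)\mid A]\big)\\&=-\frac{v_i}\pi\,\mathrm{Cov}\big(\psi_i(g_i),\mathbf 1_A\big)\le|v_i|\sqrt{\frac{1-q}q}\sqrt{V_i}.\end{aligned}$$
By Cauchy–Schwarz,
$$\sigma_i+|v_i|\sqrt{\frac{1-q}q}\le\sqrt{\frac{\sigma_i^2+v_i^2}{q}}=\sqrt{\frac{\mathbb Eg_i^2}q}.$$
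Summing over $i$ and using (18),
$$\mathbb E\big[\langle g,s^t\rangle-\langle v,s^{t-1}\rangle\big]\le\sum_i\sqrt{\frac{V_i\,\mathbb Eg_i^2}q}\le\frac R{\sqrt q}\sqrt{2bI_x}.$$

In both cases, average over $x$ and use $\mathbb E\sqrt{I_{x^t}}\le\sqrt{I_t}$. ∎

### E.3. Proof of Lemma 3

Step 2 gives
$$\|m^t\|_1=\langle m^t,s^t\rangle\le\theta\|m^{t-1}\|_1+\alpha\langle g^t,s^t\rangle.$$
Sum over $t$ and divide by $\alpha$:
$$\sum_{t=1}^T\|m^t\|_1+\frac\theta\alpha\|m^T\|_1\le\frac\theta\alpha\|m^0\|_1+\sum_{t=1}^T\langle g^t,s^t\rangle.\tag{19}$$

Under Assumption 2, smoothness gives
$$\gamma\langle v^t,s^t\rangle\le f(x^t)-f(x^{t+1})+\tfrac12Ld\gamma^2.$$

Under Assumptions 1 and 3, apply (3) with $x=x^t$ and $y=x^{t-1}=x^t+\gamma s^{t-1}$. For $t\ge2$ this gives
$$\gamma\langle v^t,s^{t-1}\rangle\le f(x^{t-1})-f(x^t)+\tfrac12\mu d\gamma^2.$$
For $t=1$ we have $\mathbb E\langle v^1,s^0\rangle=0$, because $x^1$ is deterministic and $m^0$ is symmetric.

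In either case the function values telescope. Lemma 2, Cauchy–Schwarz and Lemma 1 yield
$$\begin{aligned}\sum_{t=1}^T\mathbb E\langle g^t,s^t\rangle&\le\frac\Delta\gamma+\frac{T\kappa d\gamma}2+\nu\Big(2bT\sum_{t=1}^TI_t\Big)^{1/2}\\&\le\frac\Delta\gamma+\frac{T\kappa d\gamma}2+2T\nu\sqrt{bd\alpha}.\end{aligned}$$
Insert this into the expectation of (19) and divide by $T$. ∎

### E.4. Proof of Lemma 4

Let $y$ minimize $f+2\epsilon\|\cdot-x\|_\infty$ over the cube of radius $r$ centered at $x$. Then
$$2\epsilon\|y-x\|_\infty\le f(x)-f(y)\le\epsilon r,$$
so $\|y-x\|_\infty\le r/2$.

Since $y$ is interior to the cube, it is a local minimizer of the finite convex function
$$f+\tfrac\mu2\|\cdot-y\|^2+2\epsilon\|\cdot-x\|_\infty.$$
Subgradients of the $\ell_\infty$-norm have $\ell_1$-norm at most one. The sum rule therefore gives $w\in\partial f(y)$ with $\|w\|_1\le2\epsilon$.

For (4), take $y=x-r\,\mathrm{Sign}(\nabla f(x))$. Smoothness gives $f(x)-f(y)\ge r\|\nabla f(x)\|_1-Ldr^2/2$, and we divide by $r$. ∎
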